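# Superhedging duality in illiquid markets without closedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dual representations of superhedging costs by deflators rest on a closedness property that can fail in arbitrage-free markets. For convex markets with finitely many assets and trading dates, we give two representations that need no closedness, no-arbitrage or integrability condition. If trading costs are finite and the premium is strictly positive, or is paid up front and cash can be stored, then every claim has a shadow price. That is, a single linearization of the market reproduces its superhedging cost. For general costs and premiums, under an almost sure Slater condition, a finite superhedging cost is an attained maximum over price systems in which conical hulls of conditional supports replace conditional expectations. This gives a dual characterization of the plain no-arbitrage condition when cash can be stored and the costs of the other assets are strictly convex and finite near the origin. The proofs are based on a separation theorem for adapted processes, derived from Helly's theorem.

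**Key words:** Illiquidity, superhedging, shadow prices, convex duality, Helly's theorem

## 1 Introduction

In markets with frictions, superhedging costs are usually expressed through frictionless prices that are more favorable than the quoted ones and become martingales after deflation; see Jouini and Kallal [10] and Schachermayer [25]. Pennanen [17, 18] obtained such a representation for convex trading costs and portfolio constraints, with no numeraire and with premiums that may be paid in instalments. The proof requires that the claims which can be superhedged at zero cost form a closed set, and conditions for this have been studied at length [9, 12, 17, 25]. Some condition is needed. In Example 1 below, an arbitrage-free market with one stock and bounded prices, a digital option costs $1$ to superhedge while its dual value is $1/2$. Even under closedness, the dual optimum need not be attained.

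This paper shows that exact duality survives without closedness if the martingale property is suitably weakened. We work with finitely many assets and dates on a general probability space, and we prove two representations.

The first (Theorem 8) concerns finite-valued trading costs. It applies, in particular, to strictly positive premiums, and to up-front premiums when cash can be stored. For every claim there is then an adapted price process at which the costs can be linearized without changing the superhedging cost. The second (Theorem 13) allows arbitrary premiums and extended real-valued costs, such as limit order books of finite depth. It assumes a Slater condition, which for nonnegative premiums says that some superhedge satisfies the budget constraints strictly almost surely. The dual problem is that of [17], with each conditional expectation replaced by the closed convex cone generated by a conditional support. There is no duality gap, and a finite optimum is attained. As a consequence (Theorem 15), we characterize the no-arbitrage condition itself, rather than a robust version of it. Here we assume that cash can be stored and that the costs of the other assets are strictly convex and finite near the origin.

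Shadow prices have mostly been studied in utility maximization, where they can fail to exist with one stock in finite discrete time [2, 6]. Rokhlin [23] obtains them for general monotone quasiconcave criteria, but only after relaxing the frictionless problem. Bouchard, Deng and Tan [3] reduce superhedging under proportional costs to a frictionless problem on an enlarged space, whereas our shadow price is adapted to the given filtration. For frictionless markets, Baptiste, Carassus and Lépinette [1] use conditional supports to compute superhedging costs without a no-arbitrage condition. Dual attainment in convex stochastic optimization is known under boundedness or integrability assumptions combined with stronger, typically uniform, forms of strict feasibility [19, 21].

The main tool is developed in Section 3. It implies that, in a finite system of strict inequalities between finite convex functions which has no adapted solution, each inequality can be replaced by one linear inequality without creating a solution. On a finite probability space this is ordinary separation. In general, the space of adapted processes may have no nonzero continuous linear functionals, and we use a combinatorial argument instead. Sections 4, 5 and 6 contain the three applications.

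## 2 Superhedging and the duality gap

We use the model of [17]. Let $(\Omega,\mathcal F,P)$ be a complete probability space with a filtration $(\mathcal F_t)_{t=0}^T$ such that $\mathcal F_0$ is trivial and $\mathcal F_T=\mathcal F$. All sub-sigma-algebras are assumed to contain the null sets, and $E_t$ denotes conditional expectation given $\mathcal F_t$. The set $J$ of assets is finite. The spaces of adapted processes with values in $\mathbb R$ and $\mathbb R^J$ are denoted by $\mathcal M$ and $\mathcal N$.

Buying a portfolio $x$ at time $t$ costs $S_t(x)\in(-\infty,\infty]$, where $S_t$ is an $\mathcal F_t$-measurable convex normal integrand with $S_t(0)=0$. The portfolio held after trading must lie in an $\mathcal F_t$-measurable closed convex set $D_t$ containing the origin. We set $x_{-1}=0$ and $D_T=\{0\}$. The recession model is given by
$$S_t^\infty(x)=\sup_{\lambda>0}S_t(\lambda x)/\lambda,\qquad D_t^\infty=\bigcap_{\lambda>0}\lambda D_t .$$
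We say that *cash can be stored* if there is an asset $0\in J$ such that $S_t(x)=x^0+\tilde S_t(\tilde x)$ for $x=(x^0,\tilde x)$, and the corresponding unit vector $e_0$ belongs to $D_t^\infty$ for $t<T$. Borrowing may be restricted.

Fix a premium process $p\in\mathcal M$. A *superhedge* of a claim $c\in\mathcal M$ is a pair $(\alpha,x)\in\mathbb R\times\mathcal N$ such that, almost surely,
$$S_t(\Delta x_t)+c_t\le\alpha p_t,\quad x_t\in D_t,\qquad t=0,\dots,T. \tag{1}$$
We call $\alpha$ its *rate*. The *superhedging cost* $\pi(c)$ is the infimum of all such rates, and $\mathcal C$ is the set of claims with a superhedge of rate zero.

A superhedge is *strict* if $(\Delta x_t,\alpha p_t-c_t)\in\operatorname{int}\operatorname{epi}S_t$ almost surely for all $t$. For finite-valued $S$, this just means that the inequalities in (1) are strict. No uniform margin is required. Strict superhedges are often provided by the following condition on the premium:
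$$\exists\,\bar x\in\mathcal N:\quad S_t^\infty(\Delta\bar x_t)<p_t,\quad \bar x_t\in D_t^\infty,\qquad t=0,\dots,T. \tag{P}$$
It holds with $\bar x=0$ if every $p_t$ is strictly positive. It holds with $\bar x_t=\frac{T-t}{T+1}e_0$ if $p=(1,0,\dots,0)$ and cash can be stored. If $S$ is finite-valued, then adding a positive multiple of $(1,\bar x)$ to any superhedge makes it strict.

For $y\ge0$ and $v\in\mathbb R^J$, let
$$(yS_t)^*(v)=\sup\{v\cdot u-yr\mid (u,r)\in\operatorname{epi}S_t\},\qquad \sigma_{D_t}(v)=\sup_{x\in D_t}v\cdot x .$$
Suppose that $S$, $c$ and $p$ are integrable, that $\pi(0)>-\infty$ and that $\mathcal C$ is closed in probability. Then, by [17, Proposition 3 and Lemma 4],
$$\pi(c)=\sup E\sum_{t=0}^T\big[y_tc_t-(y_tS_t)^*(v_t)-\sigma_{D_t}(E_t\Delta v_{t+1})\big]. \tag{2}$$
Here $v_{T+1}=0$, and the supremum is over integrable $v\in\mathcal N$ and bounded nonnegative $y\in\mathcal M$ with $E\sum_t y_tp_t=1$. Closedness cannot be replaced by absence of arbitrage.

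**Example 1 (Duality gap)** Let $T=2$ and $\Omega=\{2,3,\dots\}\times\{+,-\}$. Every number $k$ has positive probability and is revealed at time 1. The sign is an independent fair coin revealed at time 2. Cash and one stock are traded without constraints. The bid-ask intervals of the stock are
$$I_0=\{1\},\qquad I_1=[1,2],\qquad I_2=\{1\pm1/k\}.$$
Let $p=(1,0,0)$ and $c=(0,0,1_{\{+\}})$. The process $(1,1,1\pm1/k)$ is a martingale, so there is no arbitrage.

The right side of (2) is the supremum of $Q(+)$ over measures $Q$ with bounded density under which some process $s_t\in I_t$ is a martingale. Since $s_1\ge s_0$, we must have $s_1=1$ $Q$-almost surely. The supremum is therefore $1/2$.

On the other hand, suppose we hold $h$ shares after time 0 and $h_k$ shares after time 1. The final wealth in state $(k,+)$ is
$$\alpha+h_k/k-(h_k-h)^+\le\alpha+h/k .$$
Letting $k\to\infty$ shows that $\pi(c)=1$.

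The mechanism is that of the nonclosedness examples in [8, 9, 25]: a position must be bought before its required size, which is unbounded, becomes known.

## 3 Separation of random convex sets

Let $\mathcal G$ be a sub-sigma-algebra. A $\mathcal G$-measurable *random convex set* in $\mathbb R^d$ is a convex-valued mapping whose graph belongs to $\mathcal G\otimes\mathcal B(\mathbb R^d)$. Its values need not be closed or nonempty. Random sets that agree outside a null set are identified. A *selection* is a random vector that belongs to the set almost surely. The interior of a random convex set is again one, because $x$ is an interior point if and only if all the points $x\pm e_i/k$ belong to the set for some $k$.

We use the measurable projection and selection theorems in the following form [5, Theorems III.22 and III.23]. If $\Theta$ is a Polish space and $G\in\mathcal G\otimes\mathcal B(\Theta)$, then the event where the section $G(\omega)$ is nonempty belongs to $\mathcal G$. On that event, a point of $G(\omega)$ can be chosen $\mathcal G$-measurably.

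We also need projections to be jointly measurable in a parameter. Throughout, $X=\{0,1\}^{\mathbb N}$.

**Lemma 2** *Let $\Theta$ be a Polish space.*

*(a) Let $B\in\mathcal G\otimes\mathcal B(\Theta)\otimes\mathcal B(\mathbb R^d)$ have convex sections $B(\omega,\theta)$. There exist a $\mathcal G$-measurable $\xi:\Omega\to X$ and a Borel set $\hat B\subseteq X\times\Theta\times\mathbb R^d$ with convex sections such that $B(\omega,\cdot)=\hat B(\xi(\omega),\cdot)$ for almost every $\omega$.*

*(b) If $\hat B\subseteq X\times\Theta\times\mathbb R^d$ is Borel with convex sections, then $\{(w,\theta)\mid\hat B(w,\theta)\ne\emptyset\}$ is Borel.*

**Proof.** (a) Only countably many events of $\mathcal G$ are needed to generate $B$. Let $\xi$ be the sequence of their indicators. Then $B(\omega,\cdot)=\hat B(\xi(\omega),\cdot)$ for some Borel set $\hat B$. The set of $w$ for which some $\hat B(w,\theta)$ is not convex is analytic, hence universally measurable. It does not meet the range of $\xi$, so it lies in a Borel set that is null for the law of $\xi$. Redefine $\hat B$ to be empty there.

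(b) Project out the coordinates of $\mathbb R^d$ one at a time. At each step the sections are intervals, hence sigma-compact. By the Arsenin–Kunugui theorem [11, Theorem 18.18], a Borel set with sigma-compact sections has a Borel projection. $\square$

In particular, projections of random convex sets are random convex sets. Moreover, the requirement that a measurable convex set $B(\omega,\theta)$ be empty is jointly measurable in $(\omega,\theta)$, outside a null set of $\omega$. Examples are the requirements that an affine function with coefficients $\theta$ be nonnegative on a random convex set, or that it minorize a convex integrand. All measurable choices below are justified in this way.

Sets that are not closed call for lexicographic separation; see [15]. Given a list $A=(\ell_0,\dots,\ell_d)$ of affine functions on $\mathbb R^d$, let $H(A)$ be the set of $x$ for which $(\ell_0(x),\dots,\ell_d(x))$ is nonzero and has a negative first nonzero entry. We call $H(A)$ a *hemispace*. Both it and its complement are convex, and $\emptyset$ and $\mathbb R^d$ are hemispaces. A $\mathcal G$-measurable hemispace is one given by a $\mathcal G$-measurable $A$.

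**Lemma 3** *If $C,K\subseteq\mathbb R^d$ are disjoint convex sets, there is a hemispace $H\supseteq C$ disjoint from $K$. If $C$ and $K$ are $\mathcal G$-measurable random convex sets, $H$ can be chosen $\mathcal G$-measurable.*

**Proof.** If one of the sets is empty, a constant function $\ell_0$ will do. Otherwise, take a nonconstant $\ell_0$ that is nonpositive on $C$ and nonnegative on $K$, and repeat the argument in the hyperplane $\{\ell_0=0\}$. In dimension zero one of the sets is empty, so $d+1$ functions suffice. For measurability, note that $A$ is required to make the convex sets $C\setminus H(A)$ and $K\cap H(A)$ empty. $\square$

By Lemma 3, finitely many convex sets with empty intersection can be enlarged one at a time to hemispaces with empty intersection. This argument does not extend to infinite families, since a common point may appear in the limit. The next lemma shows that the conclusion does extend.

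We use Helly's theorem [20, Theorem 21.6]: among finitely many convex sets in $\mathbb R^d$ with empty intersection, some $d+1$ or fewer already have empty intersection. Its use for reducing the number of constraints is classical in semi-infinite programming [14]. Here it is applied a second time, to find a set of scenarios that can be spared.

Let $\mu$ be a Borel probability measure on $X$. For a Borel set $C\subseteq X\times\mathbb R^d$ with convex sections and a Borel set $B\subseteq X$, write
$$C[B]=\{x\mid x\in C(w)\text{ for $\mu$-almost every }w\in B\}.$$
This set is convex, and $C[B\cup B']=C[B]\cap C[B']$.

**Lemma 4** *If $K\subseteq\mathbb R^d$ is convex and $K\cap C[B]=\emptyset$, then there is a Borel measurable hemispace $H$ such that $C\subseteq H$ almost everywhere on $B$ and $K\cap H[B]=\emptyset$.*

**Proof.** We use induction on $\dim K$, with $\dim\emptyset=-1$. If $K$ is empty, take $H=\mathbb R^d$.

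We first construct sets $B=B_0\supseteq B_1\supseteq\cdots$ with $K\cap C[B_k]=\emptyset$. Split $B_{k-1}$ into finitely many pieces $B'$ according to the first $k$ coordinates. The convex sets $K\cap C[B']$ have empty intersection. By Helly's theorem, we can take $B_k$ to be the union of at most $d+1$ pieces.

The set $F=\bigcap_kB_k$ has at most $d+1$ points, and the sets $N_k=B_k\setminus F$ decrease to the empty set. The increasing union $U=\bigcup_kC[N_k]$ is convex, and
$$K\cap C[F]\cap U=\emptyset .$$
Using Lemma 3, replace the sets $C(w)$ at the points $w\in F$ of positive mass by hemispaces $H(w)$, one at a time, keeping this intersection empty. Put $H=\mathbb R^d$ on the rest of $F$. Then $K'=K\cap H[F]$ satisfies
$$K'\cap C[N_k]=\emptyset\quad\text{for every }k. \tag{3}$$
It remains to define $H$ on $N_0$ so that $K'\cap H[N_0]=\emptyset$. We may assume that $K'$ is nonempty.

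Let $(z_i)$ be a dense sequence in $K'$. By (3), the set $\{w\in N_k\mid z_i\notin C(w)\}$ has positive measure for all $i$ and $k$. So does its part outside $N_l$, for $l$ large enough. Go through the pairs $(i,j)\in\mathbb N\times\{1,\dots,d+2\}$ in a sequence, each time taking the previous $l$ as the new $k$. This gives disjoint Borel sets $M_{ij}\subseteq N_0$ of positive measure such that $z_i\notin C(w)$ on $M_{ij}$.

Let $M_j=\bigcup_iM_{ij}$, and let $M_0$ be the rest of $N_0$. The $d+2$ convex sets $K'\cap C[M_0]\cap C[M_j]$ have empty intersection. By Helly's theorem, one of them can be omitted. Thus, for some $j\ge1$,
$$K'\cap C[N_0\setminus M_j]=\emptyset. \tag{4}$$
For this $j$, use Lemma 3 to define a Borel measurable $H$ on each $M_{ij}$ so that $C\subseteq H$ and $z_i\notin H$ almost everywhere there.

The convex set $K''=K'\cap H[M_j]$ contains none of the points $z_i$. It therefore has empty interior relative to the affine hull of $K'$, and so $\dim K''<\dim K'\le\dim K$. By (4), the induction hypothesis applies to $K''$ and $N_0\setminus M_j$. This defines $H$ on the remaining set. $\square$

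We now pass to a conditional version. Let $\mathcal G\subseteq\mathcal H$, and let $C$ be an $\mathcal H$-measurable random convex set. Write $C=\hat C(\xi)$ as in Lemma 2, and let $\kappa$ be a regular conditional distribution of $\xi$ given $\mathcal G$. The *conditional core* (see Lépinette and Molchanov [13]) is the $\mathcal G$-measurable random convex set
$$\operatorname{core}_{\mathcal G}C(\omega)=\{x\mid\kappa(\omega,\{w\mid x\in\hat C(w)\})=1\}.$$
For every $\mathcal G$-measurable $x$, up to a null set,
$$\{x\in\operatorname{core}_{\mathcal G}C\}=\{P(x\in C\mid\mathcal G)=1\}. \tag{5}$$
By measurable selection, (5) determines the core and shows that it is monotone in $C$. We write $\operatorname{core}_t$ when $\mathcal G=\mathcal F_t$.

**Proposition 5** *Let $K$ be a $\mathcal G$-measurable random convex set disjoint from $\operatorname{core}_{\mathcal G}C$. There is an $\mathcal H$-measurable hemispace $H\supseteq C$ such that every $\mathcal G$-measurable selection of $H$ lies almost surely outside $K$.*

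**Proof.** We first parametrize the Borel hemispaces on $X$. Let $g_1,g_2,\dots$ enumerate the maps from $X$ to lists of $d+1$ affine functions that have rational coefficients and depend on finitely many coordinates. For $\theta\in\Theta=\mathbb N^{\mathbb N}$, let $\Phi(\theta,w)=\lim_kg_{\theta_k}(w)$ where the limit exists, and zero elsewhere. The map $\Phi$ is Borel. For any Borel probability measure $\mu$, the maps $g_i$ are dense for convergence in $\mu$-measure. Hence every Borel list equals some $\Phi(\theta,\cdot)$ $\mu$-almost everywhere.

Consider the following conditions on $(\omega,\theta)$:

(i) $\hat C(w)\subseteq H(\Phi(\theta,w))$ for $\kappa(\omega,\cdot)$-almost every $w$;

(ii) no $x\in K(\omega)$ belongs to $H(\Phi(\theta,w))$ for $\kappa(\omega,\cdot)$-almost every $w$.

The set of $(w,\theta)$ where the inclusion in (i) fails is Borel by Lemma 2, so (i) is jointly measurable. Condition (ii) says that a measurable convex set is empty, so it is jointly measurable too.

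By Lemma 4 with $\mu=\kappa(\omega,\cdot)$, both conditions can be met for almost every $\omega$. Choose $\theta$ $\mathcal G$-measurably and put $H=H(\Phi(\theta,\xi))$. Then (i) gives $P(C\subseteq H\mid\mathcal G)=1$. For $\mathcal G$-measurable $x$, (ii) gives $P(x\in H\mid\mathcal G)<1$ on $\{x\in K\}$. $\square$

In the next theorem, $x_t$ takes values in a space $\mathbb R^{d_t}$, and $x^t=(x_0,\dots,x_t)$.

**Theorem 6** *Let $K$ be a random convex set in $\mathbb R^{d_0+\dots+d_T}$, and let $C$ be an $\mathcal F_t$-measurable random convex set in $\mathbb R^{d_0+\dots+d_t}$. Assume that no adapted process satisfies $x\in K$ and $x^t\in C$ almost surely.*

*(a) The same holds with $C$ replaced by some $\mathcal F_t$-measurable hemispace $H\supseteq C$.*

*(b) If $C=\{f<0\}$ for a finite-valued $\mathcal F_t$-measurable convex integrand $f$, one can take $H=\{\ell<0\}$ for an $\mathcal F_t$-measurable affine function $\ell\le f$.*

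**Proof.** Let $\operatorname{pr}$ denote the projection $x^r\mapsto x^{r-1}$. We first prove the following by induction on $r$. If an $\mathcal F_r$-measurable random convex set $B$ has no adapted selection $x^r$, then it lies in an $\mathcal F_r$-measurable hemispace with no adapted selection.

For $r=0$, the set $B$ is empty. Let $r>0$. By (5) and measurable selection, $\operatorname{core}_{r-1}(\operatorname{pr}B)$ has no adapted selection. It thus lies in an $\mathcal F_{r-1}$-measurable hemispace $G'$ with none. Apply Proposition 5 to $\operatorname{pr}B$ and the complement of $G'$. We get an $\mathcal F_r$-measurable hemispace $H'\supseteq\operatorname{pr}B$ whose $\mathcal F_{r-1}$-measurable selections all belong to $G'$. Then $H'\times\mathbb R^{d_r}$ has the required properties.

Now let $K_T=K$ and $K_{r-1}=\operatorname{core}_{r-1}(\operatorname{pr}K_r)$. An adapted $x^r$ is a selection of $K_r$ if and only if it extends to an adapted selection of $K$. Hence $C\cap K_t$ has no adapted selection, and it lies in an $\mathcal F_t$-measurable hemispace $G$ with none. The convex set $Z=K_t\setminus G$ is disjoint from $C$. Any $H\supseteq C$ disjoint from $Z$ satisfies $H\cap K_t\subseteq G$, so (a) follows from Lemma 3.

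In (b), we have $f\ge0$ on $Z$. Where $Z$ is nonempty, separate $Z\times\{0\}$ from the interior of $\operatorname{epi}f$. Since $f$ is finite, the separating hyperplane is the graph of an affine function $\ell\le f$ with $\ell\ge0$ on $Z$. Where $Z$ is empty, take any affine minorant. By Lemma 2, $\ell$ can be chosen measurably. $\square$

The theorem depends on the filtration structure, and not only on the linearity of the space of strategies.

**Example 7 (Information that is not nested)** The system
$$x_0>0,\qquad x_k<1,\qquad x_k+x_k^2-x_{k+1}<0,\qquad k=0,1,\dots$$
has no solution. The recursion is the one behind Cass's efficiency criterion [4]. Replace each $x_k^2$ by a tangent $2\beta_kx_k-\beta_k^2$. If all $\beta_k$ vanish, any increasing sequence in $(0,1)$ is now a solution. Otherwise, let $k$ be the first index with $\beta_k\ne0$. Taking $0<x_0<\dots<x_k$ small allows $x_{k+1}\in(-1,0)$, and the sequence can be continued in $(-1,0)$. So every linearization has a solution.

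Now regard $k$ as the scenario. The unknowns with even indices form a random variable measurable for the partition $\{0\},\{1,2\},\{3,4\},\dots$. Those with odd indices form one measurable for $\{0,1\},\{2,3\},\dots$. Thus Theorem 6(b) fails for two scalar decisions based on sigma-algebras that are not nested.

## 4 Shadow prices

Let $\mathcal S$ be the set of $s\in\mathcal N$ with $S_t^*(s_t)<\infty$ almost surely for all $t$. Each $s\in\mathcal S$ gives an affine minorant $x\mapsto s_t\cdot x-S_t^*(s_t)$ of $S_t$. Let $\pi_s(c)$ be the infimum of the rates $\alpha$ for which some $x\in\mathcal N$ satisfies
$$s_t\cdot\Delta x_t-S_t^*(s_t)+c_t\le\alpha p_t,\quad x_t\in D_t,\qquad t=0,\dots,T. \tag{6}$$
This is the superhedging cost of $c-S^*(s)$ in the perfectly liquid market with prices $s$ and constraints $D$. With bid-ask spreads, $\mathcal S$ consists of the processes within the spreads, and $S^*(s)=0$. Clearly $\pi_s(c)\le\pi(c)$. We call $s$ a *shadow price* for $c$ if equality holds.

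**Theorem 8** *Let $S$ be finite-valued and $c\in\mathcal M$. If $p$ satisfies (P), or if $c$ has a strict superhedge, then*
$$\pi(c)=\max_{s\in\mathcal S}\pi_s(c).$$
*The common value may be infinite.*

**Proof.** Regard $\alpha$ as part of the decision at time 0. The system
$$\alpha<\pi(c),\qquad x_t\in D_t,\qquad S_t(\Delta x_t)+c_t-\alpha p_t<0,\qquad t=0,\dots,T,$$
has no adapted solution. Apply Theorem 6(b) to the budget constraints one after another, each time letting $K$ describe all the other constraints in their current form. We obtain $\mathcal F_t$-measurable affine functions
$$\ell_t(\alpha,x^t)\le S_t(\Delta x_t)+c_t-\alpha p_t$$
such that the system still has no solution when the budget constraints are replaced by $\ell_t<0$.

The affine function $\ell_t-c_t+\alpha p_t$ is bounded from above on the subspace $\{\Delta x_t=0\}$. It therefore has the form $s_t\cdot\Delta x_t-\gamma_t$, where $\gamma_t\ge S_t^*(s_t)$. Thus $s\in\mathcal S$, and (6) has no solution with strict inequalities and $\alpha<\pi(c)$.

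Suppose that $(\alpha,x)$ satisfies (6) with $\alpha<\pi(c)$. Under (P), we have $s_t\cdot\Delta\bar x_t\le S_t^\infty(\Delta\bar x_t)<p_t$. Adding $\varepsilon(1,\bar x)$ then makes the inequalities in (6) strict. If instead $c$ has a strict superhedge, we take a convex combination that gives it weight $\varepsilon$, with the same effect. In both cases the rate stays below $\pi(c)$ for small $\varepsilon>0$, a contradiction. $\square$

For proportional costs, storable cash and $p=(1,0,\dots,0)$, the case $c=0$ has a simple meaning. If no strategy yields a riskless profit at time 0, then the same is true in some frictionless market within the spreads. The corresponding statement for the no-arbitrage condition is false in currency markets [25, Example 3.1].

It is essential that $\mathcal S$ includes price processes that allow for arbitrage.

**Example 9 (Duality gap, continued)** In Example 1, let $s_1=1+1/k$. The final wealth in state $(k,+)$ is then $\alpha+h/k$, whatever the choice of $h_k$. So $\pi_s(c)=1$ and $s$ is a shadow price. The only arbitrage-free process within the spreads has $s_1=1$, and it gives $\pi_s(c)=1/2$. Although the market is free of arbitrage, every shadow price for $c$ allows for arbitrage.

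Some form of strict feasibility is needed even in deterministic models.

**Example 10 (No strict superhedge)** Take one asset, $T=1$, $S_0(x)=x$, $S_1(x)=x^2$, $D_0=\mathbb R$, $p=(1,0)$ and $c=0$. The last budget constraint forces $x_0=0$, so $\pi(0)=0$. Every linearization $-s_1x_0-s_1^2/4\le0$ of that constraint admits some $x_0<0$. Hence $\pi_s(0)<0$ for all $s\in\mathcal S$.

## 5 Dual representation without closedness

We now allow $S$ to take the value $+\infty$, and we give a dual problem that involves no trading strategies. Its variables are a price $y_t$ of cash and a triple
$$\zeta_t=(v_t,a_t,b_t)\in\mathbb R^J\times\mathbb R\times\mathbb R .$$
Here $v_t$ prices the assets, $a_t$ the remaining premiums, and $b_t$ the remaining claims net of trading profits. We identify $\zeta=(v,a,b)$ with the affine function
$$\zeta(x,\alpha)=v\cdot x+a\alpha-b .$$

Set $\zeta_{T+1}=0$. Let $\Gamma_t$ be the closed convex cone generated by the support of the conditional distribution of $\zeta_{t+1}$ given $\mathcal F_t$, together with the vectors $(-u,0,-\beta)$ for which $\beta\ge\sigma_{D_t}(u)$.

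**Definition 11** *A generalized price system for $c$ starting at time $\tau$ is an adapted process $(y_t,\zeta_t)_{t=\tau}^T$ such that, almost surely for every $t$, we have $y_t\ge0$, $(y_tS_t)^*(v_t)<\infty$ and*
$$\eta_t:=\zeta_t-\big(0,\;y_tp_t,\;y_tc_t-(y_tS_t)^*(v_t)\big)\in\Gamma_t. \tag{7}$$

Every pair $(y,v)$ for which the terms in (2) and $y_tp_t$ are integrable gives such a system. Indeed, let
$$a_t=E_t\sum_{r=t}^Ty_rp_r,\qquad b_t=E_t\sum_{r=t}^T\big[y_rc_r-(y_rS_r)^*(v_r)-\sigma_{D_r}(E_r\Delta v_{r+1})\big].$$
Then
$$\eta_t=E_t\zeta_{t+1}-\big(E_t\Delta v_{t+1},\,0,\,\sigma_{D_t}(E_t\Delta v_{t+1})\big)\in\Gamma_t ,$$
because a conditional expectation lies in the closed convex hull of the conditional support. In (2), one thus maximizes $b_0$ subject to $a_0=1$ over systems of this special form. A generalized price system need not define a linear pricing rule on a space of claims, but (7) can still be checked one period at a time.

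The cone $\Gamma_t$ can be described through the $\mathcal F_t$-measurable set
$$R_t=(D_t\times\mathbb R)\cap\operatorname{core}_t\{\zeta_{t+1}\ge0\}=\{z\mid\eta(z)\ge0\ \ \forall\eta\in\Gamma_t\}.$$
By the Farkas lemma for infinite systems (see [7]),
$$R_t\ne\emptyset\quad\Longrightarrow\quad\Gamma_t=\{\eta\mid\eta\ge0\text{ on }R_t\}. \tag{8}$$
To verify this, let $\eta\notin\Gamma_t$. Some linear form $(v,a,b)\mapsto v\cdot x+a\alpha-b\lambda$ is nonnegative on $\Gamma_t$ and negative at $\eta$. Since $(0,0,-1)\in\Gamma_t$, we have $\lambda\ge0$. If $\lambda>0$, then $\eta$ is negative at $(x,\alpha)/\lambda\in R_t$. If $\lambda=0$, then $(x,\alpha)$ is a direction of recession of $R_t$ along which $\eta$ tends to $-\infty$.

Define random convex sets by $W_{T+1}=\mathbb R^J\times\mathbb R$ and
$$W_t=\{(x',\alpha)\mid\exists x\in D_t:\ S_t(x-x')+c_t\le\alpha p_t,\ (x,\alpha)\in\operatorname{core}_tW_{t+1}\}.$$
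By Lemma 2, $W_t$ is $\mathcal F_t$-measurable. Backward induction, (5) and measurable selection give the following interpretation. An $\mathcal F_t$-measurable pair $(x_{t-1},\alpha)$ belongs to $W_t$ on an event $B\in\mathcal F_t$ if and only if there are adapted $x_t,\dots,x_T$ that satisfy (1) on $B$ from time $t$ onwards. In particular,
$$\pi(c)=\inf\{\alpha\mid(0,\alpha)\in W_0\}. \tag{9}$$

A backward recursion of sets followed by a forward selection is a known scheme. It is used on finite trees by Roux and Zastawniak [24], and for martingale selections of relatively open sets by Rokhlin [22]. Proposition 5 provides the forward step in the present generality. We need only the following Slater condition:

**(SC)** *The claim $c$ has a strict superhedge, and another superhedge with a different rate.*

The second requirement is automatic when $p\ge0$. Condition (SC) holds whenever $S$ is finite-valued, (P) holds and $\pi(c)<\infty$. It also holds if each $S_t$ is finite near the origin, $p_t>0$, and $c_t/p_t$ is bounded from above. The latter case covers limit order books of finite depth.

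**Proposition 12** *Let $\tau\in\{0,\dots,T\}$.*

*(a) Every generalized price system starting at $\tau$ satisfies $\zeta_\tau\ge0$ on $W_\tau$.*

*(b) Under (SC), every $\mathcal F_\tau$-measurable $\zeta_\tau$ that is nonnegative on $W_\tau$ extends to a generalized price system starting at $\tau$.*

**Proof.** (a) We argue by backward induction. Suppose that $\zeta_{t+1}\ge0$ on $W_{t+1}$. Let $(x',\alpha)\in W_t$, and take $x$ as in the definition of $W_t$. Then $(x,\alpha)\in R_t$, and
$$\zeta_t(x',\alpha)=\eta_t(x,\alpha)+\big[y_t(\alpha p_t-c_t)+(y_tS_t)^*(v_t)-v_t\cdot(x-x')\big].$$
The first term is nonnegative by (7). The bracket is nonnegative because $(x-x',\alpha p_t-c_t)\in\operatorname{epi}S_t$.

(b) Let $(\alpha^1,x^1)$ be a strict superhedge and $(\alpha^2,x^2)$ a superhedge with $\alpha^2\ne\alpha^1$. Their midpoint $(\hat\alpha,\hat x)$ is a strict superhedge. The set $W_t$ contains $(x^2_{t-1},\alpha^2)$, and it contains $(u,\alpha^1)$ for all $u$ near $x^1_{t-1}$. Writing $\hat z_t=(\hat x_t,\hat\alpha)$, we get by convexity
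$$\hat z_{t-1}\in\operatorname{int}W_t,\qquad t=0,\dots,T. \tag{10}$$
Suppose that $\zeta_t\ge0$ on $W_t$. It suffices to construct $\zeta_{t+1}$, nonnegative on $W_{t+1}$, and $y_t$ such that (7) holds.

We begin with $\zeta_{t+1}$. The set
$$O=\{(x,\alpha)\mid\exists u:\ \zeta_t(x-u,\alpha)<0,\ (u,\alpha p_t-c_t)\in\operatorname{int}\operatorname{epi}S_t\}$$
is open, convex and $\mathcal F_t$-measurable. Since $\zeta_t\ge0$ on $W_t$, the set $K=O\cap(D_t\times\mathbb R)$ is disjoint from $\operatorname{core}_tW_{t+1}$. We claim that $\zeta_{t+1}$ can be chosen so that
$$\hat z_t\in R_t\quad\text{and}\quad R_t\cap O=\emptyset. \tag{11}$$
For $t=T$, this holds with $\zeta_{T+1}=0$.

For $t<T$, apply Proposition 5 to $W_{t+1}$ and $K$ to get a hemispace $H=H(A)\supseteq W_{t+1}$. As $H$ is nonempty, the list $A$ has a first function that is not identically zero. Denote it by $-\zeta_{t+1}$. Then
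$$\{\zeta_{t+1}>0\}\subseteq H\subseteq\{\zeta_{t+1}\ge0\}.$$
Thus $\zeta_{t+1}\ge0$ on $W_{t+1}$, and (10) gives $\zeta_{t+1}(\hat z_t)>0$. In particular, $\hat z_t\in R_t$.

Let $B=\{R_t\cap O\ne\emptyset\}$. Choose an $\mathcal F_t$-measurable selection $z$ of $R_t$ that lies in $O$ on $B$. Since $O$ is open, there is an $\mathcal F_t$-measurable $\varepsilon\in(0,1)$ such that $z'=(1-\varepsilon)z+\varepsilon\hat z_t$ belongs to $K$ on $B$. But $\zeta_{t+1}(z')>0$ almost surely, so $z'$ is an $\mathcal F_t$-measurable selection of $H$. Hence $B$ is null, which proves (11).

We next construct $y_t$. Fix $\omega$ and consider the convex subsets of the plane
$$U=\{(r,\gamma)\mid\exists u:\ (u,r)\in\operatorname{int}\operatorname{epi}S_t,\ \gamma<v_t\cdot u\},$$
$$V=\{(\alpha p_t-c_t,\ \zeta_t(x,\alpha))\mid(x,\alpha)\in R_t\}.$$
They are disjoint by (11). The set $U$ is open, and both sets contain points with first coordinate $\hat\alpha p_t-c_t$. They are therefore separated by a nonvertical line $\gamma=yr+\beta$, with $U$ below it. This means that
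$$v_t\cdot u-yr\le\beta\quad\text{on }\operatorname{epi}S_t,\qquad\zeta_t(x,\alpha)\ge y(\alpha p_t-c_t)+\beta\quad\text{on }R_t .$$
Here we used that $\operatorname{epi}S_t$ is the closure of its interior.

By Lemma 2, we can choose $(y,\beta)=(y_t,\beta_t)$ $\mathcal F_t$-measurably. The first inequality gives $y_t\ge0$ and $(y_tS_t)^*(v_t)\le\beta_t$. The second then gives $\eta_t\ge0$ on $R_t$, and (7) follows from (8). $\square$

**Theorem 13** *Assume (SC). Then $\pi(c)>-\infty$ if and only if there is a generalized price system for $c$ starting at time $0$ with $a_0=1$. In that case,*
$$\pi(c)=\max\{b_0\mid(y,\zeta)\text{ is a generalized price system for $c$ with }a_0=1\}.$$

**Proof.** By (9) and Proposition 12(a), every such system has $b_0\le\pi(c)$.

Conversely, let $\pi(c)>-\infty$. Then $\pi(c)$ is finite by (SC), and $(0,\pi(c))\notin\operatorname{int}W_0$ by (9). By (10), the interior of $W_0$ contains $(0,\hat\alpha)$. So there is an affine function $\zeta_0$ that vanishes at $(0,\pi(c))$, is positive on $\operatorname{int}W_0$, and is nonnegative on $W_0$. We have
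$$0<\zeta_0(0,\hat\alpha)=a_0(\hat\alpha-\pi(c)).$$
Since $\hat\alpha\ge\pi(c)$, this gives $a_0>0$. Normalizing to $a_0=1$ yields $b_0=\pi(c)$, and Proposition 12(b) completes the proof. $\square$

**Example 14 (Duality gap, concluded)** In Example 1, let $s$ be the shadow price of Example 9. Put $y_t=1$, $v_t=(1,s_t)$ and
$$(a_0,b_0)=(1,1),\qquad(a_1,b_1)=(0,1),\qquad(a_2,b_2)=(0,c_2).$$
Then $\eta_2=(v_2,0,0)\in\Gamma_2$, and $\eta_1=\zeta_1$ is the value of $\zeta_2$ in state $(k,+)$. Finally, $\eta_0=((1,1),0,1)$ is the limit of $\zeta_1$ as $k\to\infty$. This system attains $\pi(c)=1$. The point $\eta_0$ lies in the support of $\zeta_1$ but is not a weighted average of its values, which is why (2) misses it.

## 6 Fundamental theorem of asset pricing

An *arbitrage* is a strategy $x\in\mathcal N$ with $x_t\in D_t$ and $S_t(\Delta x_t)\le0$ for all $t$, such that one of these inequalities is strict with positive probability. The fundamental theorem in [17, Theorem 14] characterizes a robust no-arbitrage condition for unconstrained models with finite-valued $S^\infty$. That condition depends on $S$ only through $S^\infty$, so it does not decide whether a nonlinear market has an arbitrage of limited size. Marginal and scalable versions of arbitrage are studied in [16].

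For strictly convex costs, Proposition 12 characterizes the no-arbitrage condition itself, under general portfolio constraints. The result does not cover proportional costs.

**Theorem 15** *Assume that cash can be stored and that each $\tilde S_t$ is almost surely finite near the origin and strictly convex on its domain. Let $c=0$ and $p=(1,\dots,1)$. The market is free of arbitrage if and only if, for every $\tau=0,\dots,T$, there is a generalized price system starting at $\tau$ with $a_\tau=1$ and $b_\tau=0$.*

**Proof.** We first show that absence of arbitrage is equivalent to
$$W_\tau\cap\big(\{0\}\times(-\infty,0)\big)=\emptyset\quad\text{almost surely, for every }\tau. \tag{12}$$
If (12) fails on a nonnull event $B\in\mathcal F_\tau$, select an $\mathcal F_\tau$-measurable $\alpha<0$ with $(0,\alpha)\in W_\tau$ on $B$. The corresponding strategy, set to zero before $\tau$ and outside $B$, is an arbitrage.

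Conversely, let $x$ be an arbitrage. Since $\sum_tS_t(\Delta x_t)=\sum_t\tilde S_t(\Delta\tilde x_t)$, the process $\tilde x$ is not zero. Let $\tau$ be the first date for which $B=\{\tilde x_\tau\ne0\}$ has positive probability. Before $\tau$ we have $\Delta x^0_t\le0$, so
$$S_\tau(x_\tau)=S_\tau(\Delta x_\tau)+x^0_{\tau-1}\le0 .$$
By strict convexity,
$$\alpha:=\frac{S_\tau(x_\tau/2)}{T-\tau+1}<0\quad\text{on }B .$$
For $t\ge\tau$, let $x'_t=x_t/2-(T-t)\alpha e_0$. On $B$ we have $x'_t\in D_t$ and $S_\tau(x'_\tau)=\alpha$. For $t>\tau$, we also have $S_t(\Delta x'_t)=S_t(\Delta x_t/2)+\alpha\le\alpha$. Thus $(0,\alpha)\in W_\tau$ on $B$, and (12) fails.

By Proposition 12(a), the existence of the price systems implies (12). Assume now (12). The zero strategy is a strict superhedge at rate $1$ and a superhedge at rate $0$. So (SC) holds, and $(0,1/2)\in\operatorname{int}W_\tau$ by (10). By (12), $(0,0)\notin\operatorname{int}W_\tau$. Separating as in the proof of Theorem 13, we find $v_\tau$ such that $\zeta_\tau=(v_\tau,1,0)$ is nonnegative on $W_\tau$. By Lemma 2, $v_\tau$ can be chosen $\mathcal F_\tau$-measurable, and Proposition 12(b) applies. $\square$

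The generalized systems in Theorem 15 cannot be replaced by those that come from the deflators in (2).

**Example 16 (Quadratic costs)** Let $T=1$, with cash, one stock and no constraints. Let $\tilde S_t(x)=s_tx+x^2$, where $s_0=1$ and $s_1$ is uniform on $(1,2)$. A position $h\ne0$ earns $h(s_1-1)-2h^2$, which is negative with positive probability. So there is no arbitrage.

A pair $(y,v)$ in (2) with $a_0=1$ and $b_0=0$ would make $v_t=y_t(1,s_t)$ a nonzero martingale. This is impossible, since $s_1>s_0$. On the other hand,
$$y_t=\tfrac12,\qquad v_t=\tfrac12(1,s_t),\qquad a=(1,\tfrac12),\qquad b=0$$
is a generalized price system, because $s_0$ belongs to the support of $s_1$.
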